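# A Short Proof of the Power Law in Popularity-Based Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the popularity-based bipartite graph, which Shariatnasab, Shirani and Anwar used to study fingerprinting attacks. The graph has $n$ groups, linearly many users and edges, and independent initial popularities following a truncated power law with exponent $\alpha>2$. A short proof is given of their theorem that a group has degree $k$ with probability $(c+o(1))k^{-\alpha}$ as $n$ and $k$ grow. The probability is written exactly as a product of gamma-function ratios and one expectation, whose limit follows from the law of large numbers and a second-moment bound. The proof identifies $c$ and covers all $k\to\infty$ with $k=o(n)$, whereas the original range is at most $k=o(n^{1/3})$. Separately, for an attacker who knows the graph, a short proof is given that their attack with threshold $\log\frac1\epsilon$ names a wrong user with probability at most $\epsilon$. Their bound on the expected number of queries is shown to fail as stated, for noiseless responses, a uniform victim and $\alpha$ close to $2$.

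## I. Introduction

Group memberships in a social network form a bipartite graph between users and groups. An attacker who knows this graph can try to identify an anonymous visitor by asking which groups she belongs to [1]. Information threshold strategies for this task were analyzed in [2], [3]. The informativeness of a query depends on the size of the queried group, so the analysis calls for the distribution of group sizes.

Shariatnasab, Shirani and Anwar [4] showed that group sizes in the popularity-based model inherit a power law from the initial popularities. This is Theorem 1 of [4], and it is the theorem we reprove. Their argument first restricts the total popularity to a window around its mean. It then isolates about $\sqrt k$ terms of a sum, compares consecutive terms, and estimates three binomial coefficients by Stirling's formula and Taylor expansions of the entropy function. This gives a lower bound of order $k^{-\alpha}$. An upper bound, with a separate constant, is said to follow similarly. We know of no other proof.

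Our proof replaces these estimates with an identity. We represent the popularities by gamma variables and observe that a gamma density, read as a function of its integer shape, is a Poisson probability. The sum over the initial popularity then becomes an expectation, and a change of variables brings out the factor $k^{-\alpha}$.

The ingredients are classical. The beta-gamma description of Pólya's urn is standard and has been applied to preferential attachment, for example in [5]. Absorbing a power into the law of an independent factor is the idea behind Breiman's lemma [6]. The computation of reciprocal Poisson moments is also well known [7]. The closest results on local power laws concern Poisson mixtures [8], randomly stopped sums [9] and binomial mixtures [10, Lemma A.4]. They treat the tail of a fixed distribution, whereas here the distribution changes with $n$. We use none of those results, and no proposition of [3] or [4].

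The contributions are as follows:

- We give an exact formula for the probability of a large degree, and deduce the power law for $\alpha>2$, $k\to\infty$ and $k=o(n)$. The constant is explicit and the range cannot be enlarged to $k$ of order $n$.
- For the attack of [4], with a noiselessly scanned graph, we prove the misidentification bound of [4, Theorem 2] without its unspecified constant.
- We do not reprove the expected-query bound of [4, Theorem 2], because it is false as stated. We give a counterexample, and prove instead a guarantee for a query budget determined by the observed group sizes.

*Notation:* We write $[n]\triangleq\{1,\dots,n\}$, $\zeta(m,\alpha)\triangleq\sum_{i=1}^m i^{-\alpha}$ and $\zeta(\alpha)\triangleq\zeta(\infty,\alpha)$. Logarithms are natural. The variable $G_a$ is gamma distributed with shape $a$ and unit scale, so its mean and variance equal $a$. If $G_a$ and $G_b$ are independent, then $G_a+G_b$ has the law of $G_{a+b}$, the ratio $G_a/(G_a+G_b)$ is $\mathrm{Beta}(a,b)$, and $G_a/G_b$ has density

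$$\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,\frac{u^{a-1}}{(1+u)^{a+b}},\qquad u>0. \tag{1}$$

We also use the standard fact that, for fixed real $s$ and $a\to\infty$,

$$\mathbb E(G_a^s)=\frac{\Gamma(a+s)}{\Gamma(a)}\sim a^s. \tag{2}$$

## II. Graph Generation and Degree Distribution

### A. Popularity-based Generation Model

Fix $\mu,\beta>0$ and $\alpha>2$. There are $n$ groups, $m\triangleq\lfloor\beta n\rfloor$ users and $\Delta\triangleq\lfloor\mu n\rfloor$ steps.

**Definition 1 ($(\mu,n,m,\alpha)$-bigraph [4]).** The graph is generated as follows.

**Initiation:** There are no edges. The groups receive independent popularities with

$$P(\tau_j(0)=i)=\frac{1}{\zeta(m,\alpha)\,i^{\alpha}},\qquad i\in[m],\ j\in[n].$$

**Step $t\in[\Delta]$:** A group is selected with probability proportional to its current popularity. It is joined to a uniformly chosen non-member, and its popularity increases by one.

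The final degree of group $j$ is denoted by $D_j(\Delta)$.

If the selected group already contains every user, no edge is added but its popularity still increases. This is the convention of [3, Remark 1]. Thus, for $k<m$, we have $D_j(\Delta)=k$ exactly when group $j$ is selected $k$ times.

### B. Degree Distribution and the Power Law

**Theorem 1 (Power Law).** Fix $\mu,\beta>0$ and $\alpha>2$, and define

$$\nu\triangleq\frac{\zeta(\alpha-1)}{\zeta(\alpha)},\qquad c\triangleq\frac{1}{\zeta(\alpha)}\Big(\frac{\mu}{\nu}\Big)^{\alpha-1}.$$

For every integer sequence $k=k_n$ with $k\to\infty$ and $k=o(n)$,

$$P(D_j(\Delta)=k)=\frac{c}{k^\alpha}+o\Big(\frac1{k^\alpha}\Big),\qquad j\in[n]. \tag{3}$$

*Proof.* See Appendix A.

The proof rests on the following identity. Given the initial popularities, let $Z_1,\dots,Z_n$ be independent gamma variables with shapes $\tau_1(0),\dots,\tau_n(0)$. Unconditionally they are i.i.d. Put

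$$Z\triangleq Z_j,\qquad S\triangleq\sum_{j'\ne j}Z_{j'}.$$

**Proposition 1 (Exact Degree Probabilities).** Let $n\ge2$ and $\alpha-1<k\le\min(\Delta,m-1)$, and set $a\triangleq k+1-\alpha$ and $b\triangleq\Delta-a$. Let $U\triangleq G_a/G_b$, where $G_a$, $G_b$ and $S$ are independent. Given $(S,U)$, let $N$ be Poisson with mean $SU$. Then

$$P(D_j(\Delta)=k)=\frac1{\zeta(m,\alpha)}\cdot\frac{\Gamma(a)}{k!}\cdot\frac{\Gamma(b)}{(\Delta-k)!\,\Delta^{\alpha-2}}\cdot\mathbb E(W), \tag{4}$$

where

$$W\triangleq\Big(\frac\Delta S\Big)^{\alpha-1}\Big(\frac{SU}{N+1}\Big)^{\alpha}\,\mathbb 1\{N<m\}.$$

*Proof.* See Appendix B.

**Remark 1.** The range in [4, Theorem 1] is $k=o(n^{\min(1,\alpha-2)/\alpha})$, which Theorem 1 contains. The condition $k\to\infty$ is implicit there and is used in its proof. It cannot be dropped: for large $\mu$ we have $c>1$, so (3) is impossible at $k=1$.

**Remark 2.** The condition $k=o(n)$ is sharp. Suppose $k/n\to x$ with $0<x<\min\{\beta,\mu\beta/(\nu+\beta)\}$. In Appendix A we then have $SU/n\to\nu x/(\mu-x)<\beta$ in probability, so $\mathbb E(W)$ has the same limit as before. The third factor in (4) now tends to $(1-x/\mu)^{\alpha-2}$. Hence $k^\alpha P(D_j(\Delta)=k)\to c(1-x/\mu)^{\alpha-2}\neq c$.

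## III. Attack Strategy and Performance Limits

This section concerns [4, Theorem 2]. It is not needed for Theorem 1.

### A. Attack Scenario

**Graph and Victim:** The attacker knows the graph. The victim $M\in[m]$ is drawn from $P_M$, independently of the graph.

**Query Responses:** Groups are queried in order of size $d_1\ge\dots\ge d_n$, with ties broken by index. Let $R_{v,t}$ indicate that user $v$ belongs to the $t$th group. The response $Y_t$ is the output of a memoryless binary channel $P^\theta_{Y|R}$ with input $R_{M,t}$. The parameter $\theta=\theta(M)$ lies in a finite set $\Theta$ and is known to the attacker.

**Attack Strategy:** Let $P_t^\theta$ be the output law for a $\mathrm{Bernoulli}(d_t/m)$ input. The information value of user $v$ is

$$L_t(v)\triangleq\log P_M(v)+\sum_{s=1}^t\log\frac{P^\theta_{Y|R}(Y_s|R_{v,s})}{P^\theta_s(Y_s)}.$$

The denominator is printed differently in [4]. We use the one that agrees with the mutual informations in its Theorem 2.

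Fix $\epsilon\in(0,1)$. The attack stops at the first time $Q\in[n]$ at which some information value exceeds $\log\frac1\epsilon$, and names such a user. If there is no such time, $Q=\infty$.

### B. Performance of the Threshold Attack

Let $I_{d,\theta}$ be the mutual information of the channel for a $\mathrm{Bernoulli}(d/m)$ input. Given the degrees, let $i_{\max}$ be the largest increment of $L_t(M)$ that has positive probability. Define

$$F_\theta(q)\triangleq\sum_{t=1}^qI_{d_t,\theta},\qquad\psi\triangleq H(M)+\log\tfrac1\epsilon+i_{\max}.$$

**Theorem 2 (Error Probability and Query Budget).** Conditionally on any degree sequence, the following hold.

1. A wrong user is named with probability at most $\epsilon$.
2. $\mathbb E\big(F_{\theta(M)}(\min(Q,n))\big)\le\psi$.
3. Suppose $\delta>0$ and $q_\theta\in[n]$ satisfy $\psi\le\delta F_\theta(q_\theta)$ for all $\theta\in\Theta$. Then the victim is identified within $q_{\theta(M)}$ queries with probability at least $1-\epsilon-\delta$.

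*Proof.* See Appendix C.

The error bound in [4] is $\epsilon/c'$, where $c'>0$ is an unspecified constant depending only on $\mu$ and $\beta$. When $|\Theta|=1$, the query bound in [4] implies that, for $2\le d_0<m$,

$$\psi\le c'\sum_{d=d_0}^m\frac{n\,I_{d,\theta}}{\zeta(m,\alpha)d^\alpha}\quad\Longrightarrow\quad\mathbb E(Q)\le1+\sum_{d\ge d_0}\frac{n}{\zeta(m,\alpha)d^\alpha}. \tag{5}$$

Indeed, the left side says that the cutoff $d^*$ of [4] is at least $d_0+1$. The implication fails even if $Q$ is capped at $n$.

**Proposition 2 (Failure of the Expected-Query Bound).** Fix $\mu,\beta,c'>0$ and $\epsilon\in(0,1)$. Let the responses be noiseless and the victim uniform. There are $\alpha>2$ and $d_0\ge2$ such that, for all large $n$, the left side of (5) holds while $\mathbb E(\min(Q,n))$ exceeds the bound on the right side.

*Proof.* See Appendix D.

**Remark 3.** The formal stopping rule in [4] also requires the user above the threshold to be unique. This can only increase $Q$, so Proposition 2 still applies, and so does the proof of part 1 of Theorem 2. The counterexample exploits the fact that the group counts in (5) lack the factor $(\mu/\nu)^{\alpha-1}$ found in Theorem 1. We make no claim about the capped version of (5) with that factor restored.

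## IV. Conclusion

For $\alpha>2$, the power law for group sizes was derived from one exact identity and one second-moment bound, with an explicit constant, for all $k\to\infty$ with $k=o(n)$. For the threshold attack on a known graph, conditioning on the degrees gave a misidentification bound and a guarantee for a fixed query budget. The earlier bound on the expected number of queries was shown to fail as stated.

## Appendix A: Proof of Theorem 1

Proposition 1 applies for all large $n$. We have $\zeta(m,\alpha)\to\zeta(\alpha)$. Since $k\to\infty$ and $k=o(\Delta)$, Equation (2) gives

$$\frac{\Gamma(a)}{k!}=\frac{\Gamma(k+1-\alpha)}{\Gamma(k+1)}\sim k^{-\alpha},\qquad\frac{\Gamma(b)}{(\Delta-k)!}=\frac{\Gamma(\Delta-k-1+\alpha)}{\Gamma(\Delta-k+1)}\sim\Delta^{\alpha-2}.$$

By (4), it remains to show that $\mathbb E(W)\to(\mu/\nu)^{\alpha-1}$.

*Convergence in probability.* Because $\alpha>2$,

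$$\mathbb E(Z)=\mathbb E(\tau_j(0))\to\nu,\qquad\mathbb E(Z^2)=\mathbb E\big(\tau_j(0)(\tau_j(0)+1)\big)\le2\sum_{i=1}^mi^{2-\alpha}=o(n). \tag{6}$$

Chebyshev's inequality therefore gives $S/n\to\nu$ in probability. It also gives $G_a/k\to1$ and $G_b/\Delta\to1$. Hence $SU/k\to\nu/\mu$, so that $SU\to\infty$ and $SU/m\to0$ in probability.

Given $(S,U)$, the variable $N$ has mean and variance $SU$. Thus $(N+1)/(SU)\to1$ in probability, and $P(N<m)\to1$. Consequently $W\to(\mu/\nu)^{\alpha-1}$ in probability.

*Second moment.* Let $r\triangleq\lceil2\alpha\rceil$, and let $N_z$ be Poisson with mean $z>0$. Since $(\ell+1)\cdots(\ell+r)\le r!\,(\ell+1)^r$ for $\ell\ge0$,

$$\mathbb E\Big[\Big(\frac z{N_z+1}\Big)^{r}\Big]\le r!\sum_{\ell\ge0}\frac{e^{-z}z^{\ell+r}}{(\ell+r)!}\le r!.$$

By Jensen's inequality, the moment of order $2\alpha$ is also at most $r!$. Every popularity is at least $1$, so $S$ stochastically dominates $G_{n-1}$. Conditioning on $(S,U)$ and using (2), we get

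$$\mathbb E(W^2)\le r!\,\mathbb E\big[(\Delta/S)^{2\alpha-2}\big]\le r!\,\Delta^{2\alpha-2}\,\mathbb E\big(G_{n-1}^{\,2-2\alpha}\big)=O(1).$$

A sequence that converges in probability and is bounded in $L^2$ converges in mean. So $\mathbb E(W)\to(\mu/\nu)^{\alpha-1}$. $\square$

## Appendix B: Proof of Proposition 1

Condition on the initial popularities, and write $i\triangleq\tau_j(0)$ and $\sigma\triangleq\sum_{j'\ne j}\tau_{j'}(0)$. Each step adds one either to the popularity of group $j$ or to the total popularity of the others. So group $j$ is selected at a prescribed set of $k$ steps, and at no other step, with probability

$$\frac{i(i+1)\cdots(i+k-1)\cdot\sigma(\sigma+1)\cdots(\sigma+\Delta-k-1)}{(i+\sigma)(i+\sigma+1)\cdots(i+\sigma+\Delta-1)}.$$

This is the conditional mean of $X^k(1-X)^{\Delta-k}$, where $X\triangleq Z/(Z+S)$ is conditionally $\mathrm{Beta}(i,\sigma)$. Summing over the sets and averaging over the popularities gives

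$$P(D_j(\Delta)=k)=\binom\Delta k\,\mathbb E\Big[\frac{(Z/S)^k}{(1+Z/S)^{\Delta}}\Big]. \tag{7}$$

The variable $Z$ is independent of $S$, and its density is

$$f(z)=\sum_{i=1}^m\frac{1}{\zeta(m,\alpha)\,i^\alpha}\cdot\frac{e^{-z}z^{i-1}}{(i-1)!}=\frac{h(z)}{\zeta(m,\alpha)\,z^\alpha},\qquad h(z)\triangleq\mathbb E\Big[\Big(\frac z{N_z+1}\Big)^\alpha\mathbb 1\{N_z<m\}\Big],$$

where $N_z$ is Poisson with mean $z$. Given $S$, the ratio $Z/S$ has density $u\mapsto Sf(Su)$. So (7) becomes

$$P(D_j(\Delta)=k)=\frac{1}{\zeta(m,\alpha)}\binom\Delta k\int_0^\infty\frac{u^{k-\alpha}}{(1+u)^\Delta}\,\mathbb E\big[S^{1-\alpha}h(Su)\big]\,du.$$

Now $k-\alpha=a-1$ and $\Delta=a+b$, with $a,b>0$. By (1), the integral equals

$$\frac{\Gamma(a)\Gamma(b)}{\Gamma(\Delta)}\,\mathbb E\big[S^{1-\alpha}h(SU)\big]=\frac{\Gamma(a)\Gamma(b)}{\Gamma(\Delta)}\,\Delta^{1-\alpha}\,\mathbb E(W).$$

Multiplying by $\binom\Delta k/\zeta(m,\alpha)$ gives (4). $\square$

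## Appendix C: Proof of Theorem 2

The outline is the usual one for threshold decoding [2]–[4], [11]. Conditioning on the degrees removes the need to approximate the fingerprint distribution.

Given the sequence of selected groups, each group samples its members uniformly without replacement, independently of the others. So, given the degrees and $M$, the member sets are independent uniform subsets of sizes $d_1,\dots,d_n$. The pairs consisting of the $t$th member set and $Y_t$ are then independent over $t$. We use the filtration they generate.

*Part 1.* Fix $v\ne M$ and let $g_y(x)\triangleq P^\theta_{Y|R}(y|x)$. The indicators $R_{M,t}$ and $R_{v,t}$ have mean $d_t/m$ and nonpositive covariance. Since $g_y$ is affine on $\{0,1\}$, the variables $g_y(R_{M,t})$ and $g_y(R_{v,t})$ have nonpositive covariance too, and both have mean $P^\theta_t(y)$. Summing over $y$ with $P_t^\theta(y)>0$,

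$$\mathbb E\Big[\frac{g_{Y_t}(R_{v,t})}{P^\theta_t(Y_t)}\Big]=\sum_y\frac{\mathbb E[g_y(R_{M,t})\,g_y(R_{v,t})]}{P^\theta_t(y)}\le\sum_yP^\theta_t(y)=1.$$

Hence $e^{L_t(v)}$ is a nonnegative supermartingale starting at $P_M(v)$. Ville's inequality [12] states that a nonnegative supermartingale starting at $x_0$ ever reaches $\lambda>0$ with probability at most $x_0/\lambda$. So user $v$ crosses the threshold with probability at most $\epsilon P_M(v)$. Summing over $v\neq M$ proves the claim.

*Part 2.* The process $L_t(M)-F_{\theta(M)}(t)$ is a martingale, and $T\triangleq\min(Q,n)$ is a bounded stopping time. Also $L_{T-1}(M)\le\log\frac1\epsilon$. Optional stopping and averaging over $M$ give

$$\mathbb E\big(F_{\theta(M)}(T)\big)=\mathbb E(L_T(M))+H(M)\le\log\tfrac1\epsilon+i_{\max}+H(M)=\psi.$$

*Part 3.* If $Q>q_{\theta(M)}$, then $F_{\theta(M)}(T)\ge\psi/\delta>0$. By part 2 and Markov's inequality, this has probability at most $\delta$. Part 1 completes the proof. $\square$

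## Appendix D: Proof of Proposition 2

Let $p\triangleq e^{-3\mu/\beta}$. Choose $d_0\ge2$ with $\sum_{d\ge d_0}d^{-2}<p$. Since the harmonic series diverges, we can choose $K$, and then $\alpha>2$, so that

$$\frac{c'}{\beta\zeta(2)}\sum_{d=d_0}^Kd^{1-\alpha}>3.$$

For noiseless responses, $I_{d,\theta}\ge\frac dm\log\frac md$ and $i_{\max}\le\log m$. For large $n$, it follows that

$$c'\sum_{d=d_0}^m\frac{n\,I_{d,\theta}}{\zeta(m,\alpha)d^\alpha}\ge3\log m\ge\psi.$$

Thus the left side of (5) holds. The bound on its right side is at most $1+n\sum_{d\ge d_0}d^{-2}$.

By the first paragraph of Appendix B, the number of selections of group $j$ has the law of a $\mathrm{Binomial}(\Delta,X)$ mixture. Together with (6), this gives

$$\mathbb E\big[D_j(\Delta)(D_j(\Delta)-1)\big]\le\Delta^2\,\mathbb E(X^2)\le\mu^2\,\mathbb E\big(\tau_j(0)(\tau_j(0)+1)\big)=o(n).$$

Markov's inequality and a union bound over the groups show that $d_1\le m/2$ with probability $1-o(1)$. On this event, for large $n$,

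$$\prod_{t=1}^n\Big(1-\frac{d_t}m\Big)\ge e^{-2\Delta/m}\ge p.$$

Given the degrees, this product is the probability that the victim belongs to no group. In that case every response is $0$, and $e^{L_t(v)}\le1/(mp)<1$ for all $v$ and $t$, so $Q=\infty$. Therefore $\mathbb E(\min(Q,n))\ge(p-o(1))n$, which exceeds the bound in (5) for large $n$. $\square$
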